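# Maximum edge-disjoint paths in planar graphs: which edges need capacity 2?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Séguin-Charbonneau and Shepherd proved that the flow LP for the (unweighted) maximum edge-disjoint path problem has a constant integrality gap in planar graphs once every edge has capacity at least 2. We ask where the second unit of capacity is really needed. For a planar network $G$, let $w(G)$ be the largest treewidth of a contraction in which every node but one is incident to at most three units of capacity. We round any fractional solution with a loss of $O(w(G))$ and no congestion. We also show that the worst gap, over $G$ and the sides of its minimal cuts, is $\Theta(w(G))$. In this sense the Garg–Vazirani–Yannakakis grid is the only obstruction. For example, a planar network with $q$ edges of capacity 1 has gap $O(1+\sqrt q)$. Finally, in a 3-edge-connected planar graph whose demands are fixed in advance, doubling each edge independently with probability $p$ lets us route an expected $\Omega(\sqrt p)$ fraction of the LP value, and this is tight. Our main tool is a well-linked decomposition of planar graphs that loses only a constant factor.

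**Keywords** Edge-disjoint paths · Integrality gap · Planar graphs · Well-linked sets

**Mathematics Subject Classification** 90C27 · 05C21 · 05C83

## 1 Introduction

A *planar network* is a connected planar multigraph $G$ with positive integer edge capacities $u(e)$. In the maximum edge-disjoint path problem (MEDP) we are also given *demands* $s_1t_1,\dots,s_kt_k$. We must join as many of these pairs as possible by paths, with at most $u(e)$ paths on each edge $e$. The usual LP relaxation sends a flow of value $x_i\le 1$ between $s_i$ and $t_i$, within the capacities, and maximizes $F=\sum_i x_i$. We write $\operatorname{gap}(G)$ for the supremum, over all lists of demands, of the ratio of the fractional to the integral optimum.

The gap of an $n$-node network is $O(\sqrt n)$ [3], and the planar grid example of Garg, Vazirani and Yannakakis [10] attains this bound. In that example all demands can be routed if each edge may be used twice, yet no two can be routed together. MEDP is also very hard to approximate on such graphs [8]. Much work has therefore allowed some congestion. Chekuri, Khanna and Shepherd obtained a logarithmic gap in planar graphs with congestion 2 [1,2], and then a constant gap with congestion 4 [4]. Séguin-Charbonneau and Shepherd [15] proved that the gap is constant when all capacities are at least 2.

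Their bound cannot be lowered to 1 on all edges at once, but this does not show that every edge needs a second unit. What if some edges have capacity 1? What if 99% of them do? We answer both questions.

The *degree* of a node is the total capacity of its edges. A *contraction* of $G$ is obtained by partitioning the nodes into connected sets and shrinking each set to one node. Loops are discarded and parallel edges are kept. A network is *almost cubic* if at most one node has degree greater than 3. Define
$$w(G)=\max\{1,\ \text{largest treewidth of an almost cubic contraction of } G\}.$$
A *region* of $G$ is a connected induced subnetwork $G[S]$ such that $G-S$ is connected or empty. A one-node region has gap 1 by convention.

**Theorem 1.1** *Let $G$ be a planar network with at least two nodes.*

1. *A polytime algorithm converts any fractional solution of value $F$ into an integral routing of $\Omega(F/w(G))$ demands that respects the capacities.*
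2. *Some region of $G$ contains $\Omega(w(G))$ demands that can all be routed in the region using each edge at most twice, although no two can be routed in it within the capacities.*
3. *The maximum of $\operatorname{gap}(G[S])$ over all regions is $\Theta(w(G))$.*

Thus a choice of capacities gives all regions a bounded gap exactly when it leaves no almost cubic contraction of large treewidth. The parameter is often easy to bound.

**Corollary 1.2** *Let $G$ be a planar network.*

1. *If at most $q$ edges have capacity 1, or at most $q$ nodes have odd degree, then $\operatorname{gap}(G)=O(1+\sqrt q)$.*
2. *If no minimal cut has capacity exactly 3, then $\operatorname{gap}(G)=O(1)$.*
3. *If $G$ has treewidth $r\geq 1$, then $\operatorname{gap}(G)=O(r)$.*

The grid example shows that the first bound is tight, and its case $q=0$ contains the theorem of [15]. Our second theorem says that in a 3-edge-connected graph the extra capacity can be placed at random.

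**Theorem 1.3** *Let $G$ be a 3-edge-connected planar multigraph with unit capacities, and let $0<p\le1$. Fix demands and a fractional solution of value $F$. Then raise each capacity to 2 independently with probability $p$. A polytime algorithm routes $\Omega(\sqrt p\,F)$ demands in expectation within the new capacities. For every $p$ there is such an instance whose expected integral optimum is $O(\sqrt p\,F)$.*

The new capacities at most double the LP optimum. So for every fixed $p$ we obtain a constant-factor approximation, in expectation, for the perturbed instance. The theorem fails for 2-edge-connected graphs (Sect. 7.2).

The closest earlier results without congestion concern particular classes of graphs. Kleinberg [13] gave an $O(\log^2 n)$ bound for Eulerian planar graphs. Kawarabayashi and Kobayashi [11] obtained $O(\log n)$ for Eulerian and for 4-edge-connected planar graphs, and the possibility of a constant in the Eulerian case is raised in [15]. For treewidth $r$, a linear bound was proposed in [5], and $O(r^3)$ was proved in [9], improving on [7]. These treewidth results do not assume planarity. A different line of work obtains constant gaps by restricting how the demands may cross; see [6] and its references. For two demands, the role of cubic planar contractions is classical [16]. We know of no earlier result that determines the gap in terms of such contractions, or that treats randomly placed capacity.

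### Overview of the approach

We follow the plan of [1,2]: split the graph into well-linked pieces, find a grid in each piece, and use the grid as a crossbar. In [2] the first step costs a logarithmic factor. Section 2 reduces this cost to a constant. Cutting off a minimal sparse set, so that its terminals can reach its boundary, is an idea from [4]; see also [7,9]. We do this three times and then use the absence of a $K_5$ minor, in the spirit of Klein, Plotkin and Rao [12].

After preprocessing (Sect. 3), we find the grids in Sect. 4. The routing in Sect. 5 has two phases. Phase 1 brings terminals to the grid by the rooted clustering of [15]. Phase 2 divides part of the grid into cells and lets paths cross inside the cells, as in [11,13]. We cannot guarantee a crossing in every cell, so we build a crossbar that tolerates faults. Section 6 shows that a cell with no crossing yields an almost cubic contraction, and that in the 3-edge-connected case doubling any one of many edges repairs it. Section 7 contains the lower bounds.

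## 2 A well-linked decomposition with constant loss

Capacities play no part in this section. For a graph $H$ and $A\subseteq V(H)$, let $\bar A=V(H)\setminus A$, and let $\delta_H(A)$ be the set of edges between $A$ and $\bar A$. A node set is *connected* if it induces a connected graph.

Node weights $\pi\ge0$ *drain to $N\subseteq V(H)$ with congestion $C$* if all nodes $v$ can simultaneously send $\pi(v)$ units to $N$ with load at most $C$ on each edge. By the max-flow min-cut theorem, this holds exactly when $\pi(A)\le C|\delta_H(A)|$ for all $A\subseteq V(H)\setminus N$.

### 2.1 One round of cutting

**Lemma 2.1** *Given a connected graph $H$, a node $r$, weights $\pi$ and $C>0$, we can partition $V(H)$ in polytime into connected sets $S_1,\dots,S_m$, with $r\in S_m$, such that:*

1. *$R_j=S_{j+1}\cup\dots\cup S_m$ is connected for each $j<m$;*
2. *at most $\pi(V(H))/C$ edges join different sets;*
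3. *in $H[S_j]$, the weights drain with congestion $C$ to the set of nodes with a neighbour in $R_j$, or to $\{r\}$ if $j=m$.*

*Proof* Call $S\subseteq V(H)\setminus\{r\}$ *heavy* if $S$ and $\bar S$ are connected and $\pi(S)>C|\delta_H(S)|$. For a heavy set $S$, let $N(S)$ consist of its nodes with a neighbour in $\bar S$. Also put $N(V(H))=\{r\}$.

Start with $S=V(H)$. Suppose that the weights in $H[S]$ do not drain to $N(S)$. Then some $A\subseteq S\setminus N(S)$ has $\pi(A)>C|\delta_H(A)|$. Let $R$ be the component of $H-A$ containing $r$; it contains $\bar S\cup N(S)$. The components of $H-R$ cover $A$ and have connected complements, and their cuts are disjoint subsets of $\delta_H(A)$. Hence one of them is heavy. It is a proper subset of $S$, and we replace $S$ by it.

Eventually the weights in $H[S]$ drain to $N(S)$. If $S=V(H)$ we stop. Otherwise we set $S_1=S$ and continue with $H-S$. Each removal cuts at most $\pi(S)/C$ edges, which gives the second property. □

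### 2.2 Three rounds suffice

Call $(H;N_1,\dots,N_i)$ *$i$-sided* if $H$ is connected and the following graph is planar: add to $H$ a clique on new nodes $z_1,\dots,z_i$, and join each $z_j$ to all nodes of $N_j\subseteq V(H)$.

**Lemma 2.2** *If $(H;N_1,\dots,N_i)$ is $i$-sided and $i\le2$, then $(H;N_1,\dots,N_i,\{r\})$ is $(i+1)$-sided for some node $r$.*

*Proof* If every $N_j$ is empty, any $r$ works. Otherwise the enlarged plane graph is connected. Take a face incident with $z_1$ if $i=1$, or with the edge $z_1z_2$ if $i=2$. Its boundary contains a node $r$ of $H$. Draw $z_{i+1}$ in this face. □

From now on, $C=4\cdot10^6$.

**Theorem 2.3** *Let $G$ be a connected planar graph with distinct terminals. Suppose a multiflow sends $x_i$ between $s_i$ and $t_i$, has value $F$, and puts load at most 2 on each edge. In polytime we can partition $G$ into connected induced subgraphs, called pieces, and find $0\le y_i\le x_i$ with $\sum_i y_i\ge F/2$, as follows. If $y_i>0$, then $s_i$ and $t_i$ lie in the same piece. Moreover, with $\pi(s_i)=\pi(t_i)=y_i$ and $\pi=0$ elsewhere, every piece $H$ satisfies:*

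1. *in $H$, the weights $\pi$ drain with congestion $C$ to a set $N$ such that $(H;N)$ is 1-sided;*
2. *$\min\{\pi(A),\pi(\bar A)\}\le C|\delta_H(A)|$ for all $A\subseteq V(H)$.*

*Proof* Let $g_0$ be the given multiflow. Put $\pi_0(s_i)=\pi_0(t_i)=x_i$, put $\pi_0=0$ elsewhere, and let $C_a=2\cdot100^a$. We start with the 0-sided graph $G$. In rounds $a=1,2,3$ we apply Lemma 2.1 to every current piece, with weights $\pi_0$, congestion $C_a$, and the root given by Lemma 2.2.

Each resulting set $S_j$ is $a$-sided. Its first $a-1$ sides are the old sides intersected with $S_j$, and its last side is the set to which it drains. To see this, contract $R_j$ into $z_a$ (if $j<m$) and delete $S_1,\dots,S_{j-1}$. Let $g_a$ be the union of the draining flows of round $a$, decomposed into paths.

Round $b$ cuts at most $2F/C_b$ edges. For $a=0,1,2$, discard all paths of $g_a$ that use an edge cut in a later round. The amount discarded from $g_a$ is at most
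$$C_a\sum_{b>a}2F/C_b\le 2F/99.$$
Obtain $y_i$ from $x_i$ by subtracting the discarded flow of demand $i$ in $g_0$, and the discarded flow from $s_i$ and $t_i$ in $g_1$ and $g_2$. Replace a negative result by zero. Then $\sum_i y_i\ge F-6F/99\geq F/2$. If $y_i>0$, an $s_i$–$t_i$ path survives, so the two terminals share a piece.

In each final piece $(H;N_1,N_2,N_3)$, the weights $\pi$ drain to each of the three sides with congestion $C_3$. This proves the first property.

Suppose that $A$ and $\bar A$ are both connected and nonempty. They cannot both meet all three sides, since together with $z_1,z_2,z_3$ they would form a $K_5$ minor. A set that misses a side has weight at most $C_3|\delta_H(A)|$. Hence, with $\Pi=\pi(V(H))$,
$$\pi(A)\pi(\bar A)\le C_3\Pi\,|\delta_H(A)|.$$
An arbitrary cut is a disjoint union of minimal cuts, and each pair of nodes that it separates is separated by one of them. Summing, we obtain the inequality for every $A$. Its left side is at least $\frac{\Pi}{2}\min\{\pi(A),\pi(\bar A)\}$, and $C=2C_3$. □

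## 3 Preprocessing and basic tools

### 3.1 Reduction to three edges per node

We need a form of the standard degree reduction that does not increase $w(G)$. First truncate all capacities at $\max\{k,4\}$. This changes neither the feasible flows nor the cuts of capacity at most 3. Replace each edge $e$ by $u(e)$ parallel *ordinary* edges of capacity 1. All edges added below are *free* and have infinite capacity.

Move each terminal to its own pendant leaf. Replace each node with $d\ge4$ edges by $d$ concentric cycles crossed by $d$ radial paths. Attach its edges, in their cyclic order, to the outer ends of the radial paths. Flow through the node now enters on one radial path, is spread evenly over the cycles, and leaves on another. This puts load at most 1 on each new edge. Finally, split each node with four edges into two adjacent nodes with three edges each, preserving planarity.

In the resulting network every node has at most three edges, and the flow has load at most 2 on every edge, including the free ones. Contracting the free edges turns a feasible routing into a feasible routing of the original network.

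In an almost cubic contraction, no free edge joins two different nodes, since both would have infinite degree. So $w$ has not increased. If the original graph was 3-edge-connected, every cut still has capacity at least 3.

Until Sect. 6.3, $G$ denotes this new network. Note that $|\delta(A)|$ counts edges, whereas $u(\delta(A))$ is their capacity.

### 3.2 Rooted clustering

We use Theorem 2.3 of [15] with $\kappa=4$. Suppose that distinct terminals $s_i,t_i$ each have weight $y_i\le1$, and that the weights drain to one node $\rho$ with congestion 1. The theorem finds, in polytime, edge-disjoint connected subgraphs containing $\rho$, called clusters, and values $y'_i\geq0$ with $\sum_i y'_i\ge\frac1{12}\sum_i y_i$. Each terminal with $y'_i>0$ is assigned to one cluster containing it, and the total $y'$-value assigned to any cluster is $O(1)$.

**Lemma 3.1** *In this setting we can join $\Omega(\sum_i y_i)$ of the pairs by edge-disjoint paths in polytime.*

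*Proof* Choose a demand with $y'_i>0$ and route it in the union of its one or two clusters. Discard every demand with a terminal assigned to these clusters, and repeat. Each step removes $y'$-value $O(1)$. □

### 3.3 Charts

A *chart of order $K\ge3$* on a connected planar graph $H$ is a partition of $V(H)$ into connected *tiles*, indexed by the nodes of the $K\times K$ grid, such that neighbouring tiles are joined by an edge. Any $K\times K$ grid minor extends to a chart, by repeatedly adding unused nodes to adjacent tiles.

*Rows*, *columns* and *squares* are the corresponding unions of tiles. A square is *inner* if it avoids the perimeter of the grid. The complement of an inner square is connected. A *ring* is the union of the border tiles of a square.

The grid is a subdivision of a 3-connected graph, so it has the same faces in every drawing. Contracting the tiles gives the following.

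**Fact 3.2** *The ends of an edge of $H$ lie in tiles on a common face of the grid, that is, on a unit 4-cycle or on the perimeter. The same holds for all neighbours in $H$ of a connected node set disjoint from $H$ in a planar supergraph. In particular, a ring separates the tiles inside it from those outside it in $H$.*

## 4 A chart in each piece

The next lemma is standard. We include a proof because we need to know where the rows end.

**Lemma 4.1** *Let $(H;N)$ be 1-sided. Split $N$ into intervals $X_1,X_2,X_3,X_4$ of the cyclic order around $z_1$. Suppose there are $K\ge3$ node-disjoint $X_1$–$X_3$ paths and $K$ node-disjoint $X_2$–$X_4$ paths. Then we can find in polytime a chart of order $K$ in which every row meets both $X_1$ and $X_3$.*

*Proof* Draw $H$ in a disc, and extend the paths by pendant edges to distinct leaves on the boundary. Number the first family $P_1,\dots,P_K$ from top to bottom, and the second $Q_1,\dots,Q_K$ from left to right. Apply the following operations for as long as possible, always choosing the first that applies.

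- Delete an unused edge or node.
- Contract an edge used by both families.
- Contract a non-pendant edge at a node that lies on only one path.
- If an edge of one path has both ends on a path of the other family, reroute the latter through this edge and contract the edge.

Each operation shrinks the graph and preserves the two families. At the end, every non-leaf node lies on one path of each family. Each non-pendant edge of either family joins two different paths of the other family, and by planarity these are consecutive.

Suppose that a node $v\in P_i\cap Q_j$ has both of its $Q_j$-neighbours $a,b$ on $P_{i-1}$, and choose $i$ minimal. The edges $va,vb$ and the subpath $P_{i-1}[a,b]$ bound a disc that meets $P_i$ only at $v$. Let $v'$ be the neighbour of $a$ on this subpath. It lies on some $Q_{j'}\ne Q_j$, so $v'\neq b$. Neither $Q_{j'}$-edge at $v'$ can enter the disc, since it would have to end at $v$. Thus both leave $P_{i-1}$ upwards. For $i>2$ this contradicts minimality. For $i=2$ it puts both ends of $Q_{j'}$ at the top, which is also impossible.

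Hence each $Q_j$ visits $P_1,\dots,P_K$ once each, in order. The symmetric statement holds for each $P_i$. We have a grid minor whose rows come from the $P_i$, and we extend it to a chart. □

**Proposition 4.2** *Let $H$ be a piece from Theorem 2.3, applied to the preprocessed network, and suppose $\Pi=\pi(V(H))\ge150C$. Then we can find a chart of $H$ of order $K=\lceil\Pi/(50C)\rceil$ such that*
$$\pi(A)\le 11C\,|\delta_H(A)|\quad\text{whenever $A$ misses some row.}\tag{1}$$

*Proof* Let $\pi'(v)$ be the amount of draining flow that ends at $v\in N$, with $\pi'=0$ outside $N$. Then $\pi'(v)\le1+3C\le4C$, and $|\pi(A)-\pi'(A)|\le C|\delta_H(A)|$ for all $A$. Therefore
$$\min\{\pi'(A),\pi'(\bar A)\}\le2C|\delta_H(A)|.\tag{2}$$
Split $N$ greedily into four intervals $X_1,\dots,X_4$, each of $\pi'$-weight at least $\Pi/5$.

Let $Y$ be a node set meeting all $X_1$–$X_3$ paths, and let $A$ be the set reachable from $X_1\setminus Y$ in $H-Y$. Then $\pi'(A)\ge\Pi/5-4C|Y|$, $\pi'(\bar A)\ge\Pi/5$ and $|\delta_H(A)|\le3|Y|$. By (2), $|Y|\ge\Pi/(50C)$. The same holds for $X_2$ and $X_4$. Menger's theorem and Lemma 4.1 now give the chart.

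It suffices to prove (1) for connected $A$. If $A$ misses a row, then by planarity it misses $X_2$ or $X_4$. Hence $\pi'(\bar A)\ge\Pi/5\ge\pi'(A)/5$. By (2) we get $\pi'(A)\le10C|\delta_H(A)|$, and (1) follows. □

We may assume $F>0$. Repeatedly merge a piece of weight zero into an adjacent piece of positive weight, and extend the chart of the latter if it has one. Inequality (1) survives, because tiles only grow and the new nodes have no weight. From now on, *every piece contains both terminals of some demand*.

## 5 The routing algorithm

The algorithm has an integer parameter $h\ge18$. For a piece $H$ of weight $\Pi$ with a chart of order $K$, put
$$b=\left\lfloor\frac{K-2}{6}\right\rfloor,\qquad \ell=\ell(H)=\left\lfloor\frac{b}{8(h+1)}\right\rfloor.$$
For a piece with $\Pi<150C$, put $\ell(H)=0$. In both cases
$$\Pi=O\big(h\,(\ell(H)+1)\big).\tag{3}$$

In Sects. 5.1 and 5.2 we fix a piece with $\ell\ge2$. Its chart contains four disjoint inner squares of side $3b$. Choose one, $B$, with $\pi(B)\le\Pi/4$. The central square $Z$ of side $b$ is the *core*, and $B\setminus Z$ consists of $b$ rings.

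For $1\le j\le\ell$, *track $j$* is column $(j-1)(h+1)+1$ of the core. *Spoke $j$* consists of the $b$ tiles of $B$ directly above track $j$. Fix an edge $e_j$ from the bottom tile of the spoke to the top tile of the track.

### 5.1 Phase 1: reaching the core

Form $H'$ from $H-Z$ by adding a node $\rho$ and restoring the edges $e_1,\dots,e_\ell$, with their ends in $Z$ moved to $\rho$.

**Proposition 5.1** *We can route $\Omega(\ell)$ demands on edge-disjoint paths in $H'$.*

*Proof* Discard the demands with a terminal in $B$. The remaining demands of the piece have $\sum_i y_i\ge\Pi/4$. Multiply their weights by $\ell/\Pi$, which is at most $1/(50C)$. By Lemma 3.1, it suffices to show that the new weights drain to $\rho$ with congestion 1. We check the cut condition for each connected set $A\subseteq V(H)\setminus Z$.

The total new weight is at most $\ell$, so assume $|\delta_{H'}(A)|<\ell\le b$. Then one of the $b$ rings contains no edge of this cut. Likewise, some spoke together with its edge $e_j$ contains none. The ring and the spoke share a tile, and $\rho\notin A$, so this ring is disjoint from $A$.

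If $A$ lies inside the ring, it has no weight. Otherwise it has no neighbour in $Z$, and $\delta_H(A)=\delta_{H'}(A)$. Every row that meets both $A$ and $Z$ contains an edge of this cut. Since $b$ rows meet $Z$, the set $A$ misses a row. By (1), its new weight is at most $|\delta_{H'}(A)|$. □

### 5.2 Phase 2: a crossbar that tolerates faults

For $1\le\tau\le8\ell$ and $1\le j<\ell$, *cell $(\tau,j)$* is the square of side $h$ between tracks $j$ and $j+1$ whose top row is row $(\tau-1)(h+1)+1$ of the core. We call $\tau$ its *layer* and $j$ its *position*. Any two cells are separated by a row or a column.

In the fifth row of a cell from the top, and again in the fifth row from the bottom, fix an edge from the cell to each of the two adjacent tracks. The ends of these four edges in the cell are its *ports*. The cell is *good* if one of its nodes is joined to the four ports by four paths in the cell that together respect the capacities. Otherwise it is *bad*. This can be tested by maximum flow computations.

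A *descent* is a sequence of cells $(\tau,j_\tau)$, for $\tau=1,\dots,8\ell$, with $j_1=1$ and $|j_{\tau+1}-j_\tau|\le1$.

**Proposition 5.2** *If every descent contains at least $2\ell$ good cells, then we can route $\Omega(\ell)$ demands in $H$ within the capacities.*

*Proof* We build $\ell$ walks in the core, called *wires*, that together respect the capacities and pairwise share a node. Wire $j$ starts at the end of $e_j$. This is enough: if a path from Phase 1 passes through $\rho$ on $e_j$ and $e_{j'}$, we replace $\rho$ by wires $j$ and $j'$, followed up to a common node.

The wires run down the tracks. Two wires on adjacent tracks can *swap* in a good cell between them. They enter at the upper ports, meet at the common end of the four paths, and leave by the opposite lower ports.

For every $a<c$, we swap wires $a$ and $c$ at position $c-a$. The layer $\tau(a,c)$ of this swap is the first layer after
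$$\max\{\tau(a,c-1),\ \tau(a-1,c)\}$$
that has a good cell at this position. Here $\tau(a,a)=\tau(0,c)=0$. For this definition, imagine further layers below layer $8\ell$ in which all cells are good.

Wire $c$ takes part in the swaps
$$(1,c),\dots,(c-1,c),\ (c,c+1),\dots,(c,\ell)$$
in strictly increasing layers. At the junction of the two lists this follows from $\tau(c,c+1)>\tau(c-1,c+1)>\tau(c-1,c)$. Thus wire $c$ first moves left to track 1, one track per swap, and then moves right. Just before swap $(a,c)$, wires $a$ and $c$ are on tracks $c-a$ and $c-a+1$, as required. Different visits to a track use disjoint sets of tiles, and each cell is used at most once. So the capacities are respected.

It remains to show that no imaginary layer is used. Suppose $\tau(a,c)>8\ell$. Starting at $(a,c)$, repeatedly pass to a predecessor that attains the maximum above, until $(1,2)$ is reached. This chain has fewer than $2\ell$ swaps, and consecutive swaps have adjacent positions. For each swap in the chain, list the cells at its position from the layer after its predecessor's layer up to its own. For the swap $(1,2)$, start at layer 1. Only the last cell of each list is good. The listed cells in layers $1,\dots,8\ell$ therefore form a descent with fewer than $2\ell$ good cells, a contradiction. □

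### 5.3 The overall routing

In each piece we attempt the construction above. If $\ell<2$, or if the swaps do not fit into the core, we route a single demand instead.

A cell may be bad because a useful part of $G$ was assigned to another piece. Call a cell *exposed* if it has a neighbour outside its own piece. We pay for exposed cells with the demands routed in the other pieces.

**Proposition 5.3** *Suppose that the unexposed cells are bad independently, each with probability at most $1/72$. Then the algorithm routes $\Omega(F/h)$ demands in expectation. In particular, it routes $\Omega(F/h)$ demands if all unexposed cells are good.*

*Proof* Let $m$ be the number of pieces, and let $d(H)$ be the number of components of $G-V(H)$. By Fact 3.2, each component exposes at most one cell of $H$.

Contract the pieces and take a spanning tree of the resulting graph. The degree of $H$ in this tree is at least $d(H)$, so $\sum_H d(H)\le2m$. Call $H$ *useful* if $\ell(H)\ge2$ and $d(H)\le2\ell(H)$. The sum of $\ell(H)$ over all other pieces is at most $2m$.

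In a useful piece, a descent with fewer than $2\ell$ good cells contains at least $4\ell$ bad unexposed cells. There are at most $3^{8\ell}$ descents, each with $2^{8\ell}$ subsets of cells. So such a descent exists with probability at most
$$3^{8\ell}\,2^{8\ell}\,72^{-4\ell}=2^{-4\ell}\le\tfrac12 .$$
By Proposition 5.2, a useful piece contributes $\Omega(\ell(H))$ demands in expectation. Every piece contributes at least one. The expected total is therefore $\Omega\big(m+\sum_H\ell(H)\big)$, where the sum is over all pieces. Since the pieces have total weight at least $F$, (3) shows that this is $\Omega(F/h)$. □

## 6 The structure of a bad cell

Fix an unexposed cell $Q$. Let $Q'$ and $Q''$ be its central squares of sides $h-8$ and $h-12$. Thus $Q\setminus Q'$ consists of four rings. Call a set $U\subseteq Q$ *small* if it is connected and $u(\delta_G(U))\le3$.

Every row of the chart is connected and leaves $Q$. Hence a small set meets at most three rows, and these are consecutive by Fact 3.2. The same holds for columns. In particular, a small set that meets $Q''$ lies in $Q'$.

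**Lemma 6.1** *If $Q$ is bad, then every node $v\in Q'$ lies in a small set.*

*Proof* Add to $G[Q]$ a sink, joined to each port by an edge of capacity 1. Since $Q$ is bad, some set $U\ni v$ is separated from the sink by a cut of capacity at most 3 in this graph. We may take $U$ to be connected.

One of the four rings contains no edge of the cut. For each port, consider its sink edge together with the four tiles of its row in $Q$ that are nearest to its track. These four connected subgraphs are edge-disjoint, so one of them also contains no edge of the cut. It meets the chosen ring and contains the sink. Hence the ring is disjoint from $U$, and $U$ lies strictly inside it. Since $Q$ is unexposed, every edge of $\delta_G(U)$ belongs to $G[Q]$. Thus $U$ is small. □

### 6.1 Arbitrary capacities

**Lemma 6.2** *If some unexposed cell is bad, then $w(G)\ge(h-12)/3-1$.*

*Proof* Cover $Q'$ by small sets. For any two sets $U,W$ we have
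$$u(\delta(U\setminus W))+u(\delta(W\setminus U))\le u(\delta(U))+u(\delta(W)).$$
So if two sets of the cover overlap, we can remove the overlap from one of them and keep its cut capacity at most 3. Repeat this, and then split the sets into components. We obtain disjoint small sets covering $Q'$.

Contract each of these sets that lies within $Q'$. The remaining nodes consist of the connected set $V(G)\setminus Q'$ and of small sets that meet it. Contract them to a single node, which contains no node of $Q''$. The result is an almost cubic contraction $\Gamma$.

For each row and each column of $Q''$, consider the image of their union in $\Gamma$. These images are connected and pairwise intersecting. In any tree decomposition of $\Gamma$, some bag meets all of them, by the Helly property of subtrees. This bag meets all $h-12$ rows of $Q''$ or all of its columns. Each of its nodes meets at most three rows and three columns of $Q''$. So the bag has at least $(h-12)/3$ nodes. □

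*Proof of Theorem 1.1, part 1* For $h=3w(G)+18$, Lemma 6.2 shows that every unexposed cell is good. Proposition 5.3 then gives $\Omega(F/w(G))$ demands. We do not need to know $w(G)$: we try every $h$ from 18 to $3|V(G)|+18$ and keep the best routing. □

### 6.2 Random doubling

**Lemma 6.3** *Suppose that every cut of $G$ has capacity at least 3, and let $h=12+\lceil6/\sqrt p\,\rceil$. Double each ordinary edge independently with probability $p$. Then an unexposed cell is bad with probability at most $e^{-6}<1/72$.*

*Proof* Doubling cannot make a good cell bad, so assume that $Q$ is bad initially. Consider the small sets for the initial capacities. If two of them intersect, submodularity gives
$$u(\delta(U\cup W))\le 3+3-u(\delta(U\cap W))\le3.$$
So the maximal small sets are disjoint, and by Lemma 6.1 they cover $Q'$.

Each small set meets at most nine tiles. Hence at least $(h-12)^2/9$ maximal small sets meet $Q''$. Each of these lies in $Q'$, and its cut consists of exactly three ordinary edges. Their cuts together contain at least $(h-12)^2/6\ge6/p$ distinct edges.

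We claim that $Q$ is good if any of these edges is doubled. Let $e\in\delta(U)$ be such a doubled edge, with end $v$ in the maximal small set $U\subseteq Q'$. If $Q$ is still bad, Lemma 6.1 gives a set $W\ni v$ that is small for the new capacities. It was also small initially, so $W\subseteq U$ and $e\in\delta(W)$. But then $\delta(W)$ initially had capacity at most 2, a contradiction.

The probability that none of these edges is doubled is at most $(1-p)^{6/p}\le e^{-6}$. □

*Proof of Theorem 1.3, algorithmic part* The pieces, charts and cells are constructed from the graph and the fixed fractional solution, so they do not depend on the random choices. Whether a cell is good depends only on the edges inside it, and different cells are disjoint. Now apply Lemma 6.3 and Proposition 5.3, with $h=O(1/\sqrt p)$. □

### 6.3 Proof of Corollary 1.2

From here on $G$ is again the original network. We use the planar grid theorem [14]: a planar graph with no $K\times K$ grid minor has treewidth at most $6K-5$. Let $\Gamma$ be an almost cubic contraction of $G$, and let $z$ be a node such that all other nodes have degree at most 3.

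A node other than $z$ with three distinct neighbours has three edges of capacity 1. Its degree is odd, so it contains a node of odd degree in $G$. Under either hypothesis of part 1 there are at most $q$ such nodes. A $K\times K$ grid minor of $\Gamma-z$ requires at least $(K-2)^2$ of them. Hence $w(G)=O(1+\sqrt q)$.

In part 2, a cut of capacity 3 is not minimal, so it contains a bridge. After all bridges of $\Gamma$ are deleted, every node other than $z$ has degree at most 2. Thus $w(G)\le3$.

Part 3 holds because contraction does not increase treewidth. □

## 7 Matching lower bounds

### 7.1 Finding the grid example

**Lemma 7.1** *Let $G[S]$ be a region for which $w(G[S])$ exceeds a suitable constant. There is an integer $k=\Omega(w(G[S]))$ such that $w(G)\ge k$ and some region of $G$ contains $k$ demands as in part 2 of Theorem 1.1.*

*Proof* Let $\Gamma$ be an almost cubic contraction of $G[S]$ of treewidth $w(G[S])$. By the planar grid theorem, it has a chart of order $K=\Omega(w(G[S]))$. Take three inner squares of side $k=\lfloor(K-4)/3\rfloor\geq2$, separated from one another by columns. At most one contains a node of degree greater than 3 in $\Gamma$. By Fact 3.2, at most one has a neighbour in $G-S$. Let $Q$ be a square with neither property, and let $S'$ be its preimage in $G$.

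Both $G[S']$ and $G-S'$ are connected. Contract $G-S'$ to one node, and contract $S'$ as in $\Gamma$. This gives an almost cubic contraction of $G$ with a $k\times k$ grid minor. So $w(G)\ge k$.

For $1\le i\le k$, choose an edge $a_i$ from the first tile of row $i$ of $Q$ to the tile on its left. Choose also an edge $b_i$ from the top tile of column $k+1-i$ of $Q$ to the tile above it. Let $s_i$ and $t_i$ be the ends of these edges in $S'$. Route demand $i$ in the preimage of row $i$ and column $k+1-i$. Every node lies in one row and one column, so each edge is used at most twice.

Suppose that two demands $i\ne j$ can be routed in $G[S']$ within the capacities. Extend their paths by $a_i,b_i$ and $a_j,b_j$, and take the images in $\Gamma$. Each passage through a node of $Q$ uses two units of its degree, so the images share no node of $Q$. Now contract the tiles of the ring surrounding $Q$, obtaining a cycle. The connected set $Q$ lies on one side of this cycle, and our edges reach it in the order
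$$a_k,\dots,a_1,b_k,\dots,b_1.$$
We have two disjoint paths on the same side of a cycle with alternating ends. This contradicts planarity. □

*Proof of Theorem 1.1, parts 2 and 3* If $w(G)$ is below the constant of Lemma 7.1, a single demand proves part 2. Otherwise apply the lemma with $S=V(G)$. Sending $1/2$ on each of the $k$ paths shows that the resulting region has gap at least $k/2=\Omega(w(G))$. Conversely, part 1 and Lemma 7.1 give $\operatorname{gap}(G[S])=O(w(G[S]))=O(w(G))$ for every region. □

### 7.2 The dependence on $p$

*Proof of Theorem 1.3, tightness* Take $k\ge3$ concentric cycles crossed by $2k$ radial paths, and replace each node of degree 4 by a 4-cycle. This graph is cubic, planar and 3-edge-connected, and has $O(k^2)$ edges. The demands are the $k$ antipodal pairs on the outer cycle. Routing demand $i$ along its two radial paths and cycle $i$ uses each edge at most twice. So there is a fractional solution of value $F=k/2$.

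Suppose that $D$ edges are doubled and $r$ demands are routed. By planarity, any two of the paths share a node. If this node is internal to both paths, they share an edge, because the graph is cubic. That edge is doubled, and no third path uses it. Each end of a routed path lies on at most two other paths. Therefore
$$\binom r2\le D+4r,$$
and so $r=O(1+\sqrt D)$. Since $\mathbb E[D]=O(pk^2)$, the expected optimum is $O(1+k\sqrt p)$. For $k\ge1/\sqrt p$ this is $O(\sqrt p\,F)$. □

Now fix $p<1$ and subdivide every edge of this example sufficiently many times. With probability at least $1-1/k$, each subdivided edge keeps a part of capacity 1. The expected optimum is then $O(1)$, while $F=k/2$. So 3-edge-connectivity cannot be weakened to 2-edge-connectivity.

## 8 Conclusions

In a planar network, the second unit of capacity is needed only to destroy almost cubic contractions of large treewidth. For fixed demands in a 3-edge-connected graph, it suffices to place it on any constant fraction of the edges, chosen at random.

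Three questions remain. First, Theorem 1.1 determines the worst gap over all regions, but gives only an upper bound on $\operatorname{gap}(G)$ itself, because paths may leave a region and cross elsewhere. It would be interesting to describe $\operatorname{gap}(G)$ up to a constant factor. Second, our decomposition counts demands, and the argument does not cover demands with profits. Third, $w(G)$ is defined for every network, and one may ask whether Theorem 1.1 extends to all proper minor-closed classes.
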